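# Hardness of Counting Nash Equilibria in the Decision-making Problem for Blockchain Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether mining pays for one miner can depend on which other miners take part. Toda, Kuze, and Ushio described this decision by a noncooperative game and listed all of its Nash equilibria for two miners. We prove lower bounds against extending their list to $n$ heterogeneous miners. When the parameters are written in binary, counting the exact equilibria is #P-hard, and approximating their number within a factor $2^{\gamma n}$ is NP-hard for some constant $\gamma>0$. It is also NP-hard to decide whether a given miner randomizes in some equilibrium. We further construct games whose number of equilibria takes exponentially many values as the reward alone varies. These constructions use exponentially spread hash rates and exponentially small mixing probabilities.

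## I. Introduction

In a proof-of-work blockchain, miners spend energy on hash calculations, and the first to complete a block receives a reward. The service runs only while some miners find this worthwhile. A designer therefore wants to know which patterns of participation each reward supports.

Toda, Kuze, and Ushio [1] studied this question with a game in which each miner either participates or stays out. For two miners, they divided the reward axis into at most five ranges and gave every pure and mixed Nash equilibrium on each range. Their list exhibits hysteresis and jumps. They treated up to six identical miners numerically and observed that larger games are difficult to analyze. Their later work [2] describes identical miners by one differential equation and leaves miners with different performance open.

In general bimatrix games, deciding whether a strategy is used in some equilibrium is NP-hard, and counting equilibria is #P-hard [3], [4]. Finding an equilibrium is CLS-complete in two-action network coordination games [5]. Those reductions choose payoff tables or an interaction graph. In the mining game, each miner has only two parameters and feels the others only through their total hash rate. Hardness is also known for Tullock contests [6] and threshold public projects [7], where players interact through a sum, but there it comes from pure equilibria. In the mining game, the least and greatest equilibria are pure and easy to compute.

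In this paper, we show that the set of mixed equilibria is nevertheless intractable. This holds even when the only pure equilibria are the two that produce the hysteresis in [1]. The results concern exact equilibria of games with widely different hash rates.

The proof makes the miners carry out a piecewise linear map of the plane. The map folds a line $m$ times and unfolds it again, and small shifts made during the unfolding write all $2^m$ subset sums along the line. Piecewise linear curves were propagated along graphical games in [8], and many bits were stored in one probability in [9]. Our folding map is an area-preserving Lozi map [10], and we compute the effect of the shifts in the manner of Melnikov's method.

Section II recalls the game. Section III proves the hardness results, and Section IV examines the dependence on the reward and gives an example.

## II. Game Formulation

### A. The participation game

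Miner $k\in\{1,\dots,n\}$ participates ($s_k=1$) or stays out ($s_k=0$). The miner has cost $c_k$ per unit time and hash rate $w_k=v_kc_k$. Let $R>0$ be the reward and $D$ the difficulty, and put $d_k=D/v_k$. The utility of [1] is

$$U_k(s)=s_k\,\sigma_k(R-d_k\sigma_k),\qquad \sigma_k=\frac{w_k}{w_k+\sum_{j\ne k}s_jw_j}.$$

We use it unchanged. All positive values of $w_k$ and $d_k$ can occur, so an instance $G_n$ is a list of positive rationals $R,w_k,d_k$ written in binary.

### B. Mixed strategies

Let $p_k$ be the probability that miner $k$ participates, and put $\beta_k=d_k/R-1$. The expected gain from participating, divided by $R$, is

$$g_k(p)=\mathbb E\big[\sigma_k(1-\sigma_k)-\beta_k\sigma_k^2\big].\tag{1}$$

A profile $p$ is a Nash equilibrium if $g_k\ge0$ whenever $p_k>0$, and $g_k\le0$ whenever $p_k<1$. Miner $k$ *randomizes* if $0<p_k<1$. An equilibrium is *regular* if $(\partial g_k/\partial p_j)$ is nonsingular on the randomizing miners and $g_k\neq0$ for all others.

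The quantity $R-d_k\sigma_k$ increases when others join. Starting from no participants and repeatedly adding a miner with positive gain therefore leads to a pure equilibrium. So does starting from full participation and repeatedly removing a miner with negative gain. Both procedures eliminate strictly dominated strategies, so every equilibrium lies between their outcomes (compare [11]). In particular, uniqueness of the equilibrium can be decided in polynomial time.

## III. The $n$-miners Case

**Proposition 1.** *There is a constant $\gamma>0$ such that the following hold for games $G_n$ with parameters written in binary.*

1. *It is NP-hard to decide whether a given miner randomizes in some Nash equilibrium.*
2. *It is #P-hard to count the Nash equilibria.*
3. *It is NP-hard to approximate their number within a factor $2^{\gamma n}$.*

*This remains true when $R=1$, every $d_k$ lies in $[1,1+2^{-n}]$, all equilibria are regular, and the only pure equilibria are $(0,\dots,0)$ and $(1,\dots,1)$.*

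The proof uses four lemmas. Throughout, $C$ denotes a bound $2^{P(s)}$, where $s$ is the bit size of the data fixed so far and the polynomial $P$ depends only on the place where $C$ appears. A nonzero rational of polynomial bit size has modulus between $1/C$ and $C$. This applies to minors and to coefficients of compositions of affine maps. A parameter is *small* if it is at most $1/C$, and *large* if it is at least $C$, for the data fixed before it. Such parameters can be chosen with polynomial bit size. We write $u_+=\max\{u,0\}$.

### A. From miners to chains

A *chain* is a weighted graph with *spine* vertices $1,\dots,M$, where $M\ge3$. Link $i$ joins $i$ to $i+1$ by an edge of rational weight $a_i>0$. A link is either *plain* or a *triangle*. A triangle has $a_i=1$ and an extra vertex $i^*$, its *apex*, joined to $i$ and $i+1$ by edges of weight 1.

Let $n$ be the number of vertices and $A$ the weighted adjacency matrix. For a vector $b$ of *thresholds*, consider the complementarity problem

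$$z\ge0,\qquad Az\le b,\qquad z_k(b-Az)_k=0\ \text{ for all }k.\tag{2}$$

Call $b$ *generic* if it is not in the span of any $n-1$ columns of $[A\ I]$. For a vertex set $V$, let $A^V$ have the columns of $A$ at indices in $V$ and those of $I$ elsewhere. For generic $b$, the set $V$ is the support of a solution exactly when $A^V$ is nonsingular and $(A^V)^{-1}b>0$. That solution is then unique.

We assign one miner to each vertex. Put $\nu_k=1$ on the spine and $\nu_k=0$ on apexes, and set

$$w_1=1,\qquad w_{i+1}=a_i\varepsilon^2w_i,\qquad w_{i^*}=\varepsilon w_i,\qquad \eta=\varepsilon^{6n}.$$

**Lemma 1.** *Let $b>0$ be rational and generic, and let $\varepsilon>0$ be small. Suppose that $|\beta_k/(\eta\varepsilon^{\nu_k})-b_k|\le\varepsilon$ for all $k$. Then the equilibria are $(1,\dots,1)$ and exactly one profile for each solution $z$ of (2). In this profile the miners in the support of $z$ randomize and the others stay out. All equilibria are regular.*

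*Proof.* Let $\rho=\min_k w_k/\sum_k w_k\ge\varepsilon^{2n}/C$. If another miner participates, both $\sigma_k$ and $1-\sigma_k$ are at least $\rho$. Hence $g_k\ge\rho p_j/2-\beta_k$ for every $j\ne k$.

Put $\bar p=2\max_k\beta_k/\rho\le C\eta\varepsilon^{-2n}<1$. If $p_j>\bar p$ in an equilibrium, all other miners participate surely, and then so does $j$. The profile $(1,\dots,1)$ is a strict equilibrium, and every other equilibrium has all $p_j\le\bar p$.

Substitute $p_j=\eta\varepsilon^{-\nu_j}z_j$. The other equilibria then lie in the box $\mathcal B=\{\|z\|_\infty\le\varepsilon^{-2n-1}\}$. By (1), $g_k$ is a multilinear polynomial in $p$ with constant term $-\beta_k$ and coefficients of modulus at most $2^n$. The coefficient of $p_j$ is within $\beta_k$ of

$$\kappa_{kj}=\frac{w_kw_j}{(w_k+w_j)^2}.$$

Our hash rates give $|\varepsilon^{-\nu_k-\nu_j}\kappa_{kj}-A_{kj}|\le C\varepsilon$ for $j\neq k$. Indeed, the ratio of the smaller hash rate to the larger is $A_{kj}\varepsilon^{\nu_k+\nu_j}$ for adjacent vertices, and at most $C\varepsilon^{\nu_k+\nu_j+2}$ otherwise. On $\mathcal B$ we have $|p_j|\le\varepsilon^{4n-2}$, which controls the terms of higher degree. Thus

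$$\frac{g_k}{\eta\varepsilon^{\nu_k}}=(Az-b)_k+\Psi_k(z),$$

where $\Psi(0)$ and the derivative of $\Psi$ on $\mathcal B$ have norm at most $C\varepsilon$.

Take an equilibrium in $\mathcal B$ with support $V$. The inequality $g_k\le0$, at a neighbor $k$ of the largest coordinate of $z$, gives $\|z\|_\infty\le C$. Hence $\|\Psi(z)\|\le C\varepsilon$. The equilibrium conditions say that

$$A^Vu=b-\Psi(u_V),\qquad u\ge0,\qquad z=u_V,\tag{3}$$

where $u_V$ is $u$ with its coordinates outside $V$ set to zero. The distance from $b$ to any span of $n-1$ columns of $[A\ I]$ is at least $1/C$, so $A^V$ is nonsingular. Each coordinate of $(A^V)^{-1}b$ has modulus at least $1/C$ and is within $C\varepsilon$ of a nonnegative number, so it is positive. Therefore $V$ is the support of a solution of (2).

Conversely, for such a $V$, the map $u\mapsto(A^V)^{-1}(b-\Psi(u_V))$ is a contraction of $\mathcal B$ into itself. Its unique fixed point is within $C\varepsilon$ of $(A^V)^{-1}b$, so it is positive and solves (3). The resulting equilibrium is regular because $u>0$ and the rescaled Jacobian is within $C\varepsilon$ of $A_{VV}$, whose determinant is $\det A^V\ne0$. ∎

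### B. From chains to orbits in the plane

For thresholds $b$ of any sign and $t\in\mathbb R$, define an orbit by $(X_1,Y_1)=(t,b_1)$ and

$$(X_{i+1},Y_{i+1})=\Big(\frac{Y_i-q_i}{a_i},\ b_{i+1}-a_iX_i-q_i\Big).\tag{4}$$

Here $q_i=0$ on a plain link and $q_i=(X_i+Y_i-b_{i^*})_+$ on a triangle. We call $X_i+Y_i-b_{i^*}$ the *signal* of the apex, and call the apex *active* if its signal is positive. Put $\Gamma(t)=Y_M(t)$. A zero of $\Gamma$ is *simple* if no signal vanishes there and $\Gamma'\ne0$ there.

Suppose that $z$ solves (2) and $z_1,\dots,z_r>0$, and take $t=z_1$. Inductively, equality at vertex $i$ reads $Y_i=a_iz_{i+1}+z_{i^*}$, with $z_{i^*}=0$ on plain links. The slack at an apex is then $z_{i^*}-(X_i+Y_i-b_{i^*})$, so the conditions at the apex are equivalent to $z_{i^*}=q_i$. Hence

$$z_{i+1}=X_{i+1},\qquad z_{i^*}=q_i\qquad(i\le r,\ i<M).\tag{5}$$

If $r=M$, the last equality is $\Gamma(t)=0$. Conversely, a zero of $\Gamma$ at which all $X_i$ are positive gives a solution of (2).

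We need one stability fact.

**(S)** *If $b$ is rational and all zeros are simple, a small change of $b$ preserves the number of zeros, their simplicity, and their sets of active apexes.*

To see this, note that the orbit is piecewise affine in $t$, with coefficients and breakpoints of polynomial bit size. The zeros therefore have disjoint neighborhoods of radius $1/C$ on which all signals have modulus at least $1/C$. Outside these neighborhoods, $|\Gamma|$ has a positive minimum, attained at an endpoint or breakpoint unless $\Gamma$ is constant. So $|\Gamma|\ge1/C$ there. The maps (4) are Lipschitz, so changing $b$ by $\delta$ moves the orbit by at most $C\delta$, uniformly in $t$. On each neighborhood, $\Gamma$ stays affine with the same slope. This proves (S).

**Lemma 2.** *Suppose that the last two links are plain and that all zeros are simple for the rational thresholds $\hat b$. One can compute in polynomial time a generic $b>0$ and an integer $0\le Z_0\le8M$ with the following properties.*

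- *For each zero, (2) has one solution whose support consists of the spine and the apexes active at that zero.*
- *There are exactly $Z_0$ further solutions. None of their supports contains an apex whose signal tends to $-\infty$ as $|t|\to\infty$.*

*For finitely many such $\hat b$ on the same chain, a common value of $b-\hat b$ exists.*

*Proof.* Let $B_i=N^{M+1-i}$ on the spine and $B_{i^*}=0$. Choose $N$ large and then $\delta>0$ small, and put

$$\tilde b=\hat b+(\delta,\delta^2,\dots,\delta^n),\qquad b=\tilde b+AB>0.$$

This is the usual lexicographic perturbation [12]. If $y$ is a normal of a hyperplane spanned by columns of $[A\ I]$, then $y^{\mathrm T}b$ is a nonconstant polynomial in $\delta$ and has no small positive root. So $b$ is generic.

Let $(\tilde X_i,\tilde Y_i)$ be the orbit for $\tilde b$ started at $t$. By induction, the orbit for $b$ started at $B_1+t$ is $(B_i+\tilde X_i,\ a_iB_{i+1}+\tilde Y_i)$, where the term $a_MB_{M+1}$ is read as zero. The two orbits have the same signals and the same final value $Y_M$.

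The possible slopes in $t$ do not depend on the thresholds. So all zeros and all changes of the active set lie in some interval $(-t_0,t_0)$, where $t_0\le C$ is independent of $N$ and $\delta$. For $|t|\le t_0$ we have $|\tilde X_i|\le C<N\le B_i$. Together with (S), this matches the zeros for $\hat b$ with the solutions that are positive on the whole spine.

Consider any other solution, and let $r+1$ be its first spine vertex with value zero. If $r\ge1$, then (5) gives $\tilde X_{r+1}(t)=-B_{r+1}$ for $t=z_1-B_1$, so $|t|>t_0$. On links $1,\dots,r$, the apexes in the support are therefore those active at $t_0$, or those active at $-t_0$.

The inequality at vertex $i+1$ gives $z_i,z_{i^*}\le CB_i$ for all $i<M$. Suppose that $z_i=0$ and $i\le M-3$. If link $i$ is a triangle, then $(Az)_{i^*}\le CB_{i+1}<b_{i^*}$, so $z_{i^*}=0$. For either kind of link it follows that $(Az)_{i+1}\le CB_{i+1}<b_{i+1}$, so $z_{i+1}=0$. Thus every coordinate after vertex $r+1$ vanishes, except possibly $z_{M-1}$ and $z_M$.

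The support is now determined by $r$, a choice between $t_0$ and $-t_0$, and the status of the last two vertices. We obtain $Z_0$ by testing these at most $8M$ candidates. An apex whose signal tends to $-\infty$ is inactive at $\pm t_0$, so it belongs to no candidate.

Finally, we imposed only lower bounds on $N$ and then upper bounds on $\delta$. Both can be met for a finite family at once. ∎

### C. Maps realized by links

Each link acts on the plane by (4). A sequence of links *realizes* the composition of these maps.

**Lemma 3.** *Every rational affine map of determinant 1, and each map $K^\pm(x,y)=(x,y\pm x_+)$, is realized by a bounded number of links whose data are computable in polynomial time. The realization of $K^\pm$ has one* main *apex, with signal $\mp x$. Every other apex has a signal $\pm(u-e)$, where $e$ is a free parameter that affects neither $u$ nor the realized map.*

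*Proof.* A plain link with threshold zero realizes $J_a(x,y)=(y/a,-ax)$. This gives $J_1^2=-\mathrm{id}$, $J_1^{-1}=J_1^3$, and

$$P_a=J_1^{-1}J_a:(x,y)\mapsto(ax,y/a).$$

Four plain links of weight 1 with thresholds $0,0,c,c'$ realize translation by $(c,c')$.

A triangle with spine threshold zero and apex threshold $e$, followed by $J_1^{-1}$, realizes

$$T_e(x,y)=(x+q,\ y-q),\qquad q=(x+y-e)_+.$$

This map preserves $x+y$. Follow it by $(x,y)\mapsto-T_{-e}(-x,-y)$. Since $u_+-(-u)_+=u$, the result is $(2x+y-e,\ e-x)$. Applying $J_1^{-1}$ and translating by $(e,e)$ gives the shear $S_2$, where $S_c(x,y)=(x,y+cx)$. The two signals used here are $\pm(x+y-e)$.

The matrix $J_2S_2$ has trace 1 and determinant 1, and hence order 6. Thus $S_{-2}=(J_2S_2)^5J_2$. Moreover,

$$P_a^{-1}S_{\pm2}P_a=S_{\pm2a^2},\qquad c=2(1+c/8)^2-2(1-c/8)^2.$$

So every rational $S_c$ is realized. Every matrix in $SL_2(\mathbb Q)$ is a product of at most four factors, each a shear $S_c$ or its conjugate by $J_1$.

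Finally, with $Q(x,y)=(x+y,y)$, we have $K^-=QT_0Q^{-1}$ and $K^+=S_1(-\mathrm{id})K^-(-\mathrm{id})$. The apex of this $T_0$ is the main apex. ∎

### D. Folding and unfolding

Let $h_1,\dots,h_m$ be nonnegative integers, let $\tau\in\mathbb Z+\frac12$, and put

$$F(\omega)=\sum_{j=1}^m h_j\omega_j-\tau,\qquad\omega\in\{0,1\}^m.$$

List the words $\omega$ in lexicographic order. A *crossing* is a pair of consecutive words on which $F$ has opposite signs.

**Lemma 4.** *One can construct in polynomial time a chain with $O(m)$ vertices, rational thresholds, and a marked apex with the following properties.*

- *All zeros of $\Gamma$ are simple, and they correspond bijectively to the crossings.*
- *The marked apex is active at a zero exactly when the two words differ only in their last bit. Its signal tends to $-\infty$ as $|t|\to\infty$.*
- *The number $\tau$ enters only through a term $-\theta\tau$ in the last spine threshold, where $\theta>0$.*

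*Proof.* Take $\lambda\ge4m(1+\sum_j h_j)$ with $2\lambda=a^2$ for a positive integer $a$, and define

$$L(x,y)=(1-\lambda|x|-y,\ x).$$

The maps $(x,y)\mapsto(x,y\pm\lambda|x|)$ equal $S_{\mp\lambda}P_a^{-1}K^\pm P_a$. So Lemma 3 realizes $L$ and $L^{-1}$, each with one main apex. For a small $\theta>0$, put

$$\mu_0=\theta\Big(\frac12\sum_j h_j-\tau\Big),\qquad\mu_j=-\frac{\theta h_j}{2\lambda^j}\quad(1\le j\le m).$$

The chain starts from $(t,0)$ and performs the following steps.

1. Apply $L$ a total of $m$ times.
2. Apply $K^-$, whose main apex is the marked one, and then its inverse $K^+$.
3. Translate by $(0,\mu_m)$.
4. For $j=m,\dots,1$, apply $L^{-1}$ and translate by $(0,\mu_{j-1})$.

The states in step 1 are $(x_{j+1},x_j)$, where

$$x_0=0,\qquad x_1=t,\qquad x_{j+1}=1-\lambda|x_j|-x_{j-1}.\tag{6}$$

The states after the translations are $(x_{j+1}+\xi_{j+1},\ x_j+\xi_j)$, where $\xi_{m+1}=0$, $\xi_m=\mu_m$, and

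$$\xi_{j-1}=-\lambda\big(|x_j+\xi_j|-|x_j|\big)-\xi_{j+1}+\mu_{j-1}.\tag{7}$$

Thus $\Gamma=\xi_0$. The main signals are nonzero multiples of $x_1,\dots,x_{m+1}$ and of $x_j+\xi_j$ for $1\le j\le m$. The marked signal is $x_{m+1}$.

*The cells.* If $|x_i|\ge\max\{|x_{i-1}|,1/2\}$, then (6) and $\lambda\ge4$ give $x_{i+1}\le-|x_i|$. The same condition then holds at $i+1$. In particular, $x_2,\dots,x_{m+1}$ tend to $-\infty$ as $|t|\to\infty$.

For $1\le j\le m$, call a zero of $x_j$ a *cut of level $j$*. At such a cut, $x_0=x_j=0$, and $\lambda|x_i|\le1+|x_{i-1}|+|x_{i+1}|$ for $0<i<j$. Hence $\max_{i\le j}|x_i|\le1/(\lambda-2)\le1/2$. It follows that

$$x_{j+1}\ge\tfrac12,\qquad x_i\le-\tfrac12\quad(i\ge j+2).\tag{8}$$

So each cut has only one level, and all cuts lie in $[-1/2,1/2]$.

We claim that the cuts of levels at most $j$ divide $\mathbb R$ into $2^j$ intervals, each with exactly one endpoint of level $j$. This is clear for $j=1$. On each such interval, $x_{j+1}$ is affine. By (8) and the behavior at infinity, it is positive at the endpoint of level $j$ and negative toward the other end. It therefore has exactly one zero there, which proves the claim for $j+1$.

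Label each of the $2^m$ final intervals, or *cells*, by a word $\omega$. Here $\omega_j=0$ if the left part was taken at the $j$th division, and $\omega_j=1$ otherwise. The cells appear in lexicographic order. The preceding argument shows that the slope $x_{j+1}'$ has sign $1-2\omega_j$. Induction in (6) gives $\lambda-1\le|x'_{j+1}/x'_j|\le\lambda+1$. Therefore

$$\big|\lambda^{-j}x'_{j+1}-(1-2\omega_j)\big|\le2m/\lambda.\tag{9}$$

*Away from the cuts.* Choose disjoint closed intervals of radius $1/C$ around the cuts. We require that, on the interval around a cut of level $j$, we have $|x_i|\ge1/C$ for all $i\ne j$ with $1\le i\le m+1$. Outside the interiors of these intervals, $|x_i|\ge1/C$ for all $1\le i\le m$, as in the proof of (S). By (7), $|\xi_i|\le C\theta$ for all $t$ and all $i\ge1$. Choose $\theta$ so that this is smaller than both lower bounds.

Outside the interiors, the bracket in (7) equals $\xi_j\operatorname{sgn}x_j$. Put $W_j=x'_{j+1}\xi_j-x'_j\xi_{j+1}$. Equation (7) and the derivative of (6) give

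$$W_{j-1}=W_j+\mu_{j-1}x'_j.$$

Since $W_m=\mu_mx'_{m+1}$ and $W_0=\Gamma$, we obtain

$$\Gamma=\sum_{j=0}^m\mu_jx'_{j+1}.$$

Thus $\Gamma$ is constant on this part of each cell. By (9),

$$|\Gamma/\theta-F(\omega)|\le\frac m\lambda\sum_j h_j\le\frac14.$$

Since $|F|\ge1/2$, the constant is nonzero and has the sign of $F(\omega)$.

*Near a cut.* On the interval around a cut of level $j$, every step of (7) other than the $j$th is affine with fixed coefficients. Hence $\xi_j$ is constant there, and

$$\Gamma(t)=\alpha+\alpha'\big(|x_j(t)+\xi_j|-|x_j(t)|\big)$$

for constants $\alpha,\alpha'$. The function $x_j$ is affine and nonconstant there. So $\Gamma$ is constant, then affine, then constant, and its end values are those of the two neighboring cells.

Consequently, $\Gamma$ has a zero in this interval exactly when these cells form a crossing. The zero is unique and lies strictly between the two kinks. No main signal vanishes at it, and $\Gamma'\neq0$. All zeros lie in $[-1,1]$, so a large $e$ in Lemma 3 makes the other signals nonzero too.

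By (8), the marked signal $x_{m+1}$ is positive at the zero exactly when $j=m$. This is when the neighboring words differ only in their last bit. Finally, $\tau$ occurs only in $\mu_0$, which is the last threshold, and it does not affect the choice of $\theta$ or $e$. ∎

### E. Proof of Proposition 1

Append to the chain of Lemma 4 two plain links with weight 1 and threshold zero. This only changes the sign of $\Gamma$. Apply Lemma 2, and then Lemma 1 with $R=1$ and $d_k=1+\eta\varepsilon^{\nu_k}b_k$.

In polynomial time, we obtain a game with $n=O(m)$ miners that satisfies the restrictions in the proposition. If there are $Z$ crossings, then

$$|\mathrm{NE}(G_n)|=1+Z+Z_0,\tag{10}$$

where $Z_0\le8n$ is known. The marked miner randomizes in some equilibrium exactly when some crossing changes only the last bit.

Let positive integers $h_1,\dots,h_\ell$ and a target $h_0$ be given. It is NP-hard to decide whether some subset has sum $h_0$ [13]. It is #P-hard to count the subsets with sum at most $h_0$ (see [14]).

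1) Take $m=\ell+1$, $h_m=1$, and $\tau=h_0+1/2$. The words $(u,0)$ and $(u,1)$ form a crossing exactly when $\sum_{j\le\ell}h_ju_j=h_0$.

2) Take $m=\ell+1$, $h_m=h_0+1$, and $\tau=h_0+1/2$. Then $F(u,1)>0$ always, and $F(u,0)<0$ exactly when $u$ has sum at most $h_0$. Each such $u$ gives two crossings, except that $u=0$ gives one. By (10), the number of such subsets is $(|\mathrm{NE}(G_n)|-Z_0)/2$.

3) Take $m=4\ell$, $h_{\ell+1}=\dots=h_{m-1}=0$, $h_m=1$, and $\tau=h_0+1/2$. If some subset has sum $h_0$, there are at least $2^{3\ell-1}$ crossings. Otherwise, the sign of $F$ depends only on the first $\ell$ bits, and there are at most $2^\ell+8n$ equilibria. Since $n=O(\ell)$, the ratio of these bounds exceeds $2^{2\gamma n}$ for a suitable constant $\gamma>0$ and all sufficiently large $\ell$. ∎

## IV. Dependence on the Reward

For two miners, five ranges of the reward describe all equilibria [1]. For $n$ miners, exponentially many ranges can be needed. This statement requires no complexity assumption.

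**Proposition 2.** *For every $m\ge2$, there are $n=O(m)$ miners with fixed $w_k$ and $d_k$ for which the number of Nash equilibria takes at least $2^{m-1}/(4n+1)$ different finite values as $R$ ranges over $[1-2^{-n},1]$.*

*Proof.* Take $h_j=2^{m-1-j}$ for $j<m$ and $h_m=2^m$. For $0\le i<2^{m-1}$, the choice $\tau=i+1/2$ gives $2i+1$ crossings, by the count in part 2) above. Build the chain of Lemma 4 for $\tau=1/2$. Append two plain links with weights $H$ and 1, in this order, and with thresholds zero.

Now add $\Delta_i=\theta i/H$ to every spine threshold. Let $\Gamma_i$ be the resulting value of $Y$ just before the two appended links. By (4), the final value is

$$\Delta_i-\Gamma_i/H=-(\Gamma_i-\theta i)/H.$$

The function $\Gamma_i-\theta i$ belongs to the chain for $\tau=i+1/2$, with its spine thresholds increased by $\Delta_i$. Choose $H$ so large that $\Delta_i\le1/2$ and (S) applies for every $i$. Then this function has exactly $2i+1$ zeros, all simple.

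By the last statement of Lemma 2, there is one vector $b$ such that every $b+\Delta_i\nu$ is positive and generic. For these thresholds, (2) has between $2i+1$ and $2i+1+8n$ solutions. Use the hash rates of Lemma 1, and set

$$d_k=1+\eta\varepsilon^{\nu_k}b_k,\qquad R_i=\frac1{1+\eta\varepsilon\Delta_i}.$$

At reward $R_i$, we have $\beta_k=\eta\varepsilon^{\nu_k}b_k+\eta\varepsilon\Delta_id_k$. For sufficiently small $\varepsilon$, all $R_i$ lie in the stated interval, and Lemma 1 applies with thresholds $b+\Delta_i\nu$ for every $i$. The number of equilibria at $R_i$ therefore lies between $2i+2$ and $2i+2+8n$. Any one number lies in at most $4n+1$ of these ranges. ∎

The mixing probabilities in these constructions are exponentially small. The following example shows that exponentially many equilibria also occur with probabilities near $1/2$.

**Example.** Let $n$ be even. Arrange the miners in pairs, give both miners of pair $i$ the hash rate $\varepsilon^i$, and let $R/d_k=5/6$ for all $k$. Let $k'$ be the partner of $k$. As $\varepsilon\to0$, the polynomial (1) tends to

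$$\frac{2p_{k'}-1}{5}\prod_{j:\,w_j>w_k}(1-p_j).$$

Choose any set of pairs. Put $p_k=1/2$ on these pairs and $p_k=0$ elsewhere. The limiting gains vanish on the chosen pairs and are negative elsewhere. The Jacobian on the chosen pairs is block diagonal with nonsingular $2\times2$ blocks. By the implicit function theorem, for all sufficiently small $\varepsilon$ there is an equilibrium near each of these $2^{n/2}$ profiles.

## V. Conclusion

For heterogeneous miners with binary-encoded parameters, we showed that the exact Nash equilibria of the mining game are #P-hard to count and NP-hard to count within an exponential factor. Deciding whether one given miner can randomize is also NP-hard. Moreover, the five reward ranges of the two-miner case can become exponentially many. Extensions of the analysis in [1] to arbitrary miners can efficiently find the extreme equilibria and decide uniqueness, but unless P = NP they cannot efficiently count the equilibria in between. Our reductions use exponentially spread hash rates, and the complexity for a bounded ratio of hash rates is left open.
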